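# A Classification of the Stationary Embeddings of a Planar Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent variational approach to dimensionality reduction scores an embedding by how well it pulls the data density back to a latent prior. For Gaussian data, principal component analysis (PCA) solves the resulting Euler–Lagrange equations. We ask what the other solutions are, and give a complete answer for curves in the plane. If the ratio of the two principal variances is $\kappa>1$, exactly $2\lceil\kappa\rceil-2$ properly embedded curves solve the equations: the two principal axes, and one mirror pair for each integer $n$ with $2\le n<\kappa$. The $n$th pair is a nonlinear counterpart of the $n$th Hermite polynomial. The objective increases with $n$, and PCA has the highest value of all these solutions. In higher dimensions, we show that nonlinear solutions exist whenever the dimension is reduced and the covariance has condition number greater than two. This threshold is sharp among curves and hypersurfaces that are graphs over principal subspaces.

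## 1. Introduction

A nonlinear dimensionality reduction method should find curvature when the data have it, and it is useful to know whether the method also finds curvature when they do not. Gaussian data provide a natural test. Vastola, Gershman and Rajan (2025), hereafter VGR, introduced an embedding objective whose stationary points satisfy explicit Euler–Lagrange (EL) equations. They showed that PCA solves these equations for Gaussian data, and argued that no nonlinear solutions exist. That conclusion turns out to depend on the covariance, which raises a counting question: *how many stationary embeddings does a Gaussian have, and where does PCA rank among them?*

Two lines of work in geometry bear on this question. The first concerns *isotropic* Gaussians, whose stationary embeddings are self-shrinkers of mean curvature flow. Self-shrinking plane curves are classified (Abresch and Langer, 1986), and self-shrinking entire graphs of codimension one are flat (Ecker and Huisken, 1989; Wang, 2011). Hieu and Nam (2013) and Hurtado et al. (2018) prove related flatness theorems for other weights. The planar classification relies on conservation of angular momentum, which an anisotropic Gaussian lacks.

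The second concerns *elongated ellipsoids*, which contain nonplanar minimal surfaces (Bettiol and Piccione, 2021; Petrides, 2023). The work of Bettiol and Piccione is the closest to ours in spirit. They follow even and odd branches of geodesics that bifurcate from a symmetric solution, and obtain a lower bound on the number of solutions. An exact count requires more: one must exclude folds in the branches, isolated branches, and asymmetric solutions.

Here we obtain an exact count for planar Gaussians at every anisotropy, and order all the solutions by their objective values (Sec. 3). The main tool is a monotonicity lemma that substitutes for the missing conservation law. We then show that the variance ratio two, at which the first nonlinear solution appears, remains a threshold in higher dimensions (Sec. 4).

## 2. Stationary embeddings of a Gaussian

**The objective.** Let $p_{\rm data}=\mathcal N(0,\Sigma)$ on $\mathbb R^D$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ and orthonormal eigenvectors $v_1,\dots,v_D$. Put $A=\Sigma^{-1}$ and $f(x)=\frac12x^TAx$. Let $q$ be the standard Gaussian prior on $\mathbb R^d$, with $1\le d<D$. For $\phi:\mathbb R^d\to\mathbb R^D$, write $G_{jk}=\partial_j\phi\cdot\partial_k\phi$. The VGR objective and its EL equations are

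$$J[\phi]=\mathbb E_{q}\Big[\tfrac12\log\det G+\log p_{\rm data}(\phi)-\log q\Big],\qquad \sum_{j,k}\partial_j\big(q\,(G^{-1})_{jk}\,\partial_k\phi\big)=-qA\phi. \tag{1}$$

VGR also impose two finiteness conditions, $\mathbb E\sqrt{\det G}<\infty$ and $\mathbb E|\phi|^2<\infty$.

**Which solutions should we count?** We cannot count maximizers, because the bound $J\le0$ stated by VGR fails when $d<D$. The injections $\phi(z)=\sum_{j\le d}z_jv_j+\sin(\Omega z_1)v_D$ satisfy both finiteness conditions, and $J\to\infty$ as $\Omega\to\infty$. Principal curves are similar in that they are saddle points of their objective (Duchamp and Stuetzle, 1996).

We therefore study stationary points. A **stationary embedding** is a smooth injective immersion that solves the EL equations and is *proper*, meaning $|\phi(z)|\to\infty$ as $|z|\to\infty$. For curves, properness is the natural boundary condition. By Eq. 2 below, it holds exactly when the momentum $q\phi'/|\phi'|^2$ vanishes at both ends.

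**The problem depends only on the image.** Let $\mathcal M=\phi(\mathbb R^d)$. Dotting the EL equations with $\partial_l\phi$ gives the energy conservation law of VGR, which we write as

$$q=Z^{-1}e^{-f(\phi)}\sqrt{\det G},\qquad Z=\int_{\mathcal M}e^{-f},\qquad J=\log Z-\tfrac12\log\det(2\pi\Sigma). \tag{2}$$

The EL equations then become

$$\mathcal Lx=-Ax\ \text{ on }\mathcal M,\qquad \mathcal L:=e^{f}\operatorname{div}_{\mathcal M}(e^{-f}\nabla\,\cdot\,). \tag{3}$$

This says that $\mathcal M$ is stationary for the weighted volume $Z$. Any proper solution of Eq. 3 has $Z<\infty$, and $f$ has mean $d/2$ under $e^{-f}/Z$ (Appendix E). When $d=1$, Eq. 2 assigns each such curve a parameterization, unique up to $z\mapsto-z$, that solves the EL equations. We call the image of a stationary embedding with $d=1$ a *stationary curve*.

## 3. A solvable case: curves in the plane

Let $d=1$, $D=2$ and $\kappa=\lambda_1/\lambda_2>1$. After rescaling, $f=\frac12(x^2+\kappa y^2)$, and the PCA solution is the $x$-axis. For a graph $y=u(x)$, Eq. 3 reads

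$$\boxed{\ u''=(1+u'^2)\,(xu'-\kappa u)\ } \tag{4}$$

Without the factor $1+u'^2$ this is Hermite's equation, which has polynomial solutions only for integer $\kappa$. The nonlinearity lets each of these solutions of degree at least two persist for all larger $\kappa$.

### 3.1 Nonlinear solutions appear one pair at a time

**Theorem 1.** *For each integer $n$ with $2\le n<\kappa$, Eq. 4 has a solution $u_n$ on $\mathbb R$ with exactly $n$ zeros, unique up to sign. It has the parity of $n$, and $u_2$ can be taken strictly convex. The stationary curves are exactly the two principal axes and the graphs $\Gamma_n^\pm$ of $\pm u_n$. In particular, there are $2\lceil\kappa\rceil-2$ of them, and all satisfy the VGR finiteness conditions.*

Thus the axes are the only solutions for $\kappa\le2$. A pair of horseshoes appears when $\kappa$ exceeds $2$, a pair of S-shaped curves when it exceeds $3$, and so on.

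These curves are counterexamples to Appendix F of VGR. The argument there treats a nonzero higher Hermite coefficient of $\phi$ as forcing superlinear growth, which is not true of infinite expansions.

### 3.2 PCA has the highest objective among stationary curves

**Theorem 2.** *In the setting of Theorem 1, let $N=\lceil\kappa\rceil-1$. Then*

$$J(\text{minor axis})<J(\Gamma_2^\pm)<J(\Gamma_3^\pm)<\dots<J(\Gamma_N^\pm)<J(\text{PCA}),$$

*where the middle terms are absent if $\kappa\le2$.*

This gives a precise sense in which PCA is optimal for a planar Gaussian, even though $J$ is unbounded.

### 3.3 Why the count is exact

Up to sign, the nonzero solutions of Eq. 4 on $[0,\infty)$ form a one-parameter family, indexed by the slope $\tau$ at their last zero (Appendix A). As $\tau$ grows, their zeros and critical points move strictly to the left, and a measure of their amplitude at $x=0$ strictly increases (Appendix B).

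The second fact forces the two halves of a solution on $\mathbb R$ to have the same $\tau$, so the solution is even or odd. The first fact says that each zero or critical point passes through $x=0$ at most once. Injectivity forces every stationary curve other than the minor axis to be a graph (Appendix C). Appendix D combines these facts.

## 4. Consequences in higher dimensions

**Covariances with two distinct eigenvalues.** The planar classification extends to these in any ambient dimension.

**Corollary 3.** *Suppose $\Sigma$ has exactly two distinct eigenvalues. Every stationary curve lies in a plane spanned by one eigenvector from each eigenspace, and Theorems 1 and 2 apply in that plane.*

For example, take the one-factor probabilistic PCA model $\Sigma=\sigma^2I+ww^T$ (Tipping and Bishop, 1999). It has a nonlinear stationary curve exactly when the signal variance $|w|^2$ exceeds the noise variance $\sigma^2$.

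**General covariances.** Call $\mathcal M$ a *principal graph* if it is the graph of a smooth map defined on the span of $d$ eigenvectors of $\Sigma$, with values in the orthogonal complement.

**Theorem 4.** *Let $1\le d<D$.*

*(a) If $\lambda_1>2\lambda_D$, there is a stationary embedding that satisfies the VGR finiteness conditions and whose image is a non-flat principal graph.*

*(b) If $\lambda_1\le2\lambda_D$ and $d\in\{1,D-1\}$, every principal graph satisfying Eq. 3 is a linear subspace.*

For hypersurfaces and $\Sigma=I$, part (b) is the theorem of Ecker–Huisken and Wang. Theorem 4 extends it to the largest possible range of condition numbers.

**Proposition 5.** *Let $d=1$ and let $D$ be arbitrary. If the image of a stationary embedding $\phi$ is a principal graph, then $\mathbb E|\phi'|^2\le\lambda_1$ and $J[\phi]\le J(\text{PCA})$.*

These three results are proved in Appendix E.

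## 5. Discussion

For a planar Gaussian, the stationary embeddings can be listed and ranked from the variance ratio alone. One consequence for interpretation is that a curved stationary embedding is not by itself evidence of non-Gaussian structure.

The problem also has a mechanical reading. As a function of the prior quantile $t$, the momentum $P=q\phi'/|\phi'|^2$ satisfies

$$P_{tt}=-AP/|P|^2. \tag{5}$$

After a linear change of variables, this is motion in the singular logarithmic potential of galactic dynamics. Stationary curves are orbits that leave the singularity and return to it. Miralda-Escudé and Schwarzschild (1989) found resonant orbits of this potential numerically, and Stoica and Font (2003) studied its collision orbits. We do not know of an earlier exact count of the family found here.

**Limitations.** We do not count self-intersecting curves. We also do not classify stationary curves when $\Sigma$ has three or more distinct eigenvalues, or show that PCA outranks the non-graphical ones in that case. Theorem 4(b) says nothing about $1<d<D-1$.

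## Appendix A. Solutions on a half-line form a one-parameter family

In this appendix we describe all nonzero solutions of Eq. 4 on $[0,\infty)$, which we call *tails*. Set

$$p=u',\qquad m=1+p^2,\qquad k=xp-\kappa u,\qquad\theta=\arctan p,\qquad E=\tfrac12\kappa u^2+\tfrac12\log m.$$

Eq. 4 gives

$$\theta'=k,\qquad p'=mk,\qquad k'=xmk-(\kappa-1)p,\qquad E'=xp^2, \tag{6}$$

$$(e^{-f}\sin\theta)'=-\kappa u\sqrt m\,e^{-f},\qquad(e^{-f}k\cos\theta)'=-(\kappa-1)e^{-f}\sin\theta. \tag{7}$$

Since $E'\ge0$ for $x\ge0$, a solution defined near a positive point extends leftward to $0$.

### A.1 Every tail has a last zero

The ratio $\varrho=p/u$ satisfies $\varrho'=m(x\varrho-\kappa)-\varrho^2$. This is positive when $\varrho=1$ and $x>\kappa+1$. Between consecutive zeros of $u$, the ratio must pass from $+\infty$ to $-\infty$, so $u$ has at most one zero beyond $\kappa+1$.

After changing sign, let $(x_0,\infty)\subset(0,\infty)$ be the largest half-line on which $u>0$. Both differentiated quantities in Eq. 7 vanish at infinity. Integrating from infinity gives first $p>0$ and then $k>0$ on $[x_0,\infty)$. Because $k(0)=-\kappa u(0)$, we cannot have $x_0=0$. So $x_0>0$ is a zero of $u$, with slope $\tau=p(x_0)>0$.

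### A.2 A cooperative system

Where $xp\ne0$, put

$$w=\frac{k}{xp}=1-\frac{\kappa u}{xp},\qquad X=x^2m,\qquad Y=x^2p^2.$$

With a dot denoting $x\,d/dx$,

$$\dot w=(1-w)(1+Xw)-\kappa,\qquad\dot X=2X(1+Yw),\qquad\dot Y=2Y(1+Xw). \tag{8}$$

The data at $x_0$ are $w=1$, $X_0=x_0^2(1+\tau^2)$ and $Y_0=x_0^2\tau^2$. We study Eq. 8 for all data $(1,X_0,Y_0)$ with $X_0>0$ and $0\le Y_0\le X_0$. The inequalities $w\le1$ and $0\le Y\le X$ persist.

If $0<w<1$ and $\dot w=0$, then $\ddot w=w(1-w)\dot X>0$. Since $\dot w=-\kappa$ at $w=1$, it follows that

$$0<w<1\text{ and }\dot w\ge0\quad\Longrightarrow\quad 0<w<1\text{ and }\dot w>0\text{ from then on}. \tag{9}$$

Call an orbit *low* if $w$ reaches $0$, and *high* if $\dot w>0$ at some time before $w$ reaches $0$. These classes are disjoint by Eq. 9. Both are open, since $\dot w=1-\kappa<0$ at $w=0$. Call the remaining orbits *critical*.

A critical orbit has $w>0$ and $\dot w<0$ throughout, so $Xw<\kappa/(1-w)$. Thus $Xw$ and $\dot X/X$ are bounded. The orbit exists for all time, with $X\to\infty$ and $w\to0$. A high orbit with $Y_0>0$ has $\dot Y\ge cY^2$ for some $c>0$, and blows up. Hence tails correspond exactly to critical orbits with $0<Y_0<X_0$.

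**Lemma A1.** *Two distinct points that each lie on a critical orbit cannot be ordered componentwise.*

*Proof.* On the convex region $0\le w\le1$, $0\le Y\le X$, the Jacobian of Eq. 8 has nonnegative off-diagonal entries. Ordered solutions therefore stay ordered, by Kamke's comparison theorem (Smith, 1995). Suppose $(w,X,Y)\le(\tilde w,\tilde X,\tilde Y)$. Then $\Delta=\tilde w-w\ge0$ satisfies

$$\dot\Delta=(\tilde X-X)\tilde w(1-\tilde w)+\big[X(1-w-\tilde w)-1\big]\Delta.$$

The bracket is eventually positive. Since $\Delta\to0$, it must vanish for all large times. This forces $\tilde X=X$, and then $\tilde Y=Y$ by the equation for $\dot X$. By uniqueness, the original points coincide. ∎

**Lemma A2.** *There is a continuous function $\chi:[0,\infty)\to(0,\infty)$ with the following properties.*

1. *For each $\tau>0$, exactly one tail $u^\tau$ has slope $\tau$ at its last zero, and that zero is $\chi(\tau)$.*
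2. *$X_0=\chi^2(1+\tau^2)$ is strictly decreasing, and $Y_0=\chi^2\tau^2$ is strictly increasing and at most $4\kappa$. In particular, $\chi$ is locally Lipschitz on $(0,\infty)$.*
3. *As $\tau\to0$, $u^\tau/\tau$ converges in $C^1_{\rm loc}$ to a nonzero multiple of the Hermite function $H_\kappa=e^{x^2/4}D_\kappa(x)$, where $D_\kappa$ is the parabolic cylinder function. The largest zero of $H_\kappa$ is $\chi(0)$.*
4. *For $R>\chi(0)$, the map $\tau\mapsto u^\tau(R)$ is monotone.*
5. *On each tail, $x$ times the curvature is bounded.*

*Proof.* Fix a ray $Y_0=sX_0$ with $s\in[0,1]$. Small $X_0$ is low, by continuity from $X=Y=0$. If $X_0>4\kappa$, then $\dot w>0$ at $w=1/2$, so $w$ stays above $1/2$ and the orbit is high. By connectedness, the ray contains a critical value $X_*(s)\le4\kappa$.

Lemma A1 shows that this value is unique, that $X_*$ is strictly decreasing, and that $sX_*$ is strictly increasing. The critical set is closed, so $X_*$ is continuous. Taking $s=\tau^2/(1+\tau^2)$ and $\chi^2=X_*/(1+\tau^2)$ proves 1 and 2.

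The function $U=u^\tau/\tau$ solves

$$U''=(1+\tau^2U'^2)(xU'-\kappa U),\qquad U(\chi)=0,\qquad U'(\chi)=1,$$

so it depends continuously on $\tau\ge0$. At $\tau=0$, Eq. 8 holds with $Y=0$ and $w=1-\kappa U/(xU')$. Criticality gives $U>0$ beyond $\chi(0)$ and $xU'/U\to\kappa$. The only solutions of Hermite's equation with polynomial growth at $+\infty$ are multiples of $H_\kappa$. This proves 3.

If two tails in the family had the same value at $R$, their slopes at $R$ would order their triples $(w,X,Y)$, contrary to Lemma A1. So the map in 4 is continuous and injective. Finally, beyond the last zero, $x$ times the curvature is $xk\cos\theta=x^2w\sin\theta\le Xw$, which proves 5. ∎

## Appendix B. Zeros and critical points move monotonically

In this appendix we prove the monotonicity on which the count rests. Fix $u=u^\tau$ and $x_0=\chi(\tau)$. Near this tail, the solution of the initial value problem is a smooth function of $(X_0,Y_0)$ on any bounded interval. Differentiate it in a nonzero direction with

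$$\delta X_0\le0\le\delta Y_0. \tag{10}$$

The variations $v=\delta u$ and $h=\delta\theta$ satisfy $v'=mh$ and $h'=xmh-\kappa v$. Define

$$M=p^2-uk,\qquad W=ph-kv,\qquad B=\frac{pv-uh}{M},$$

so that

$$(v,h)=\frac WM\,(u,p)+B\,(p,k). \tag{11}$$

Roughly, $W$ measures the change in amplitude, and $B$ measures a shift to the left.

**Lemma B1.** *On $[0,x_0]$ we have $M>0$, $W>0$ and $B>0$.*

*Proof.* **Positivity of $M$.** Where $uk\le0$, we have $M\ge p^2$, and $M=\kappa u^2>0$ if $p=0$.

Where $uk>0$, we have $x>0$, and $xp=k+\kappa u$ shows that $u,p,k$ share a sign. Hence $0<w<1$. If $w'\ge0$ at such a point, Eq. 9 would prevent $u$ from ever vanishing again, whereas $u(x_0)=0$. Therefore

$$C:=xp^2-up-xmuk=-\frac{(xp)^2}{\kappa}\,w'>0\qquad\text{where }uk>0. \tag{12}$$

At these points $xM=C+up+xp^2uk>0$.

**Equations for $W$ and $B$.** Eq. 6 gives

$$M'=(m+p^2)pk-xmuk+(\kappa-1)up,\qquad W'=xmW-pv,$$

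$$(pv-uh)'=(mk+\kappa u)v+(p^3-xmu)h.$$

Substituting Eq. 11, we find

$$W'=\Big(xm-\frac{up}{M}\Big)W-p^2B,\qquad B'=\frac{up}{M}B+\frac{p^2(p^2-\kappa u^2)}{M^2}W.$$

The last coefficient has no fixed sign, so we change variables. Let

$$\ell=x\max\{1,\,p^2/M\},\qquad V=B-\ell W.$$

The function $\ell$ is Lipschitz. It is smooth away from the zeros of $uk$, which are finite in number by analyticity. Away from those zeros,

$$W'=\Big(xm-\frac{up}{M}-\ell p^2\Big)W-p^2V,\qquad V'=\Big(\frac{up}{M}+\ell p^2\Big)V-\Theta W, \tag{13}$$

where

$$\Theta=\ell'+\ell xm-\ell^2p^2-\frac{2\ell up}{M}+\frac{p^2(\kappa u^2-p^2)}{M^2}.$$

**Positivity of $\Theta$.** Where $uk<0$, we have $M>p^2$ and $\ell=x$, so

$$\Theta=\Big(x-\frac{up}{M}\Big)^2+(\kappa-1)\frac{u^2p^2}{M^2}+1-\frac{p^4}{M^2}>0.$$

Where $uk>0$, we have $\ell=xp^2/M$ and

$$M^2(p^2/M)'=p^3k-2mpuk^2+xmukp^2-(\kappa-1)up^3.$$

Using $M+uk=p^2$, we obtain

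$$M^2\Theta=p^2k(xp-u)-2xmpuk^2+p^2\big[x^2p^2-(\kappa+1)xup+\kappa u^2\big].$$

The bracket equals $(xp-u)k$. Hence $M^2\Theta=2pkC$, which is positive by Eq. 12.

**Initial values.** Eq. 10 increases $Y_0/X_0$, so $\delta\tau>0$. At $x_0$ we have $v=-\tau\,\delta x_0$ and $h=\delta\tau/m-k\,\delta x_0$. Thus

$$W(x_0)=\frac{\tau\,\delta\tau}{m}>0,\qquad V(x_0)=-\frac{\delta X_0}{2x_0m}\ge0.$$

When run toward decreasing $x$, Eq. 13 is a linear system with nonnegative off-diagonal coefficients $p^2$ and $\Theta$, and $\Theta>0$ almost everywhere. So $W>0$ and $V>0$ on $[0,x_0)$. It follows that $B=V+\ell W>0$ on $[0,x_0]$. ∎

A *node* is a zero of $u$ or of $p$. By Eq. 6, these zeros are simple and the two kinds alternate.

**Lemma B2.** *The value $E(0)$ for $u^\tau$ is strictly increasing in $\tau$. Each node is a strictly decreasing function of $\tau$ near any $\tau>0$ at which it lies in $[0,\infty)$.*

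*Proof.* There are no nodes beyond $x_0$, by Appendix A.1. By Eq. 11, a zero of $u$ moves at rate $-v/p=-B$, and a zero of $p$ moves at rate $-h/k=-B$. At $x=0$, we have $\delta E=\kappa uv+ph=W$.

Apply Lemma B1 to the directions $(-1,0)$ and $(0,1)$. As functions of $(X_0,Y_0)$, the nodes and $E(0)$ have partial derivatives of strict sign, and these signs persist in a neighborhood. The conclusion follows because $X_0$ decreases and $Y_0$ increases continuously with $\tau$. ∎

## Appendix C. Stationary curves in the plane are graphs

In this appendix we show that every planar stationary curve other than the $y$-axis is a graph over the whole $x$-axis. The conclusion is analogous to the two-piece properties of Ros (1995) and Brendle (2016). The proof adapts the intersection argument of Frankel (1966) to a hyperbolic metric.

### C.1 Unbounded arcs are graphs

In arclength $s\in\mathbb R$, Eq. 3 gives $(e^{-f}x_s)_s=-xe^{-f}$, and $e^{-f}x_s\to0$ at both ends. Assume $x\not\equiv0$. Then $x$ has at least one zero, its zeros are simple, and $x_s\ne0$ on each unbounded arc on which $x\neq0$.

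After a reflection, such an arc is the graph of a solution $u$ over $(0,x^*)$. Eq. 6 gives

$$\theta(x)-\theta(0)=xu-(1+\kappa)\int_0^xu.$$

If $x^*$ were finite, Gronwall's inequality would bound $u$ near $x^*$, contrary to properness. So $x^*=\infty$, and it suffices to show that $x$ has only one zero.

Suppose it has more. After a reflection, the half-plane $\{x>0\}$ then contains two disjoint components $\gamma_1,\gamma_2$ of the curve. Each is bounded or is a graph over $(0,\infty)$. By Lemma A2(5), $x$ times the absolute curvature is at most some $K$ on $\gamma_2$.

### C.2 Two arcs in the same half-plane must meet

Give the half-plane the hyperbolic metric $(dx^2+dy^2)/x^2$, with arclength $\sigma$. Put $F=\log x-f$, so that $e^{-f}ds=e^Fd\sigma$. Both arcs are closed subsets of the hyperbolic plane, and their hyperbolic curvature vectors equal $(\nabla F)^\perp$.

Let $r(\sigma)>0$ be the distance from $\gamma_1(\sigma)$ to $\gamma_2$. Fix $\sigma_0$, write $r=r(\sigma_0)$, and let $\eta:[0,r]\to\{x>0\}$ be a minimizing unit-speed geodesic from $\gamma_2$ to $\gamma_1(\sigma_0)$. Dots now denote derivatives along $\eta$. For some constant $c$,

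$$\dot y=cx^2,\qquad(\dot x/x)^2+c^2x^2=1,\qquad(\dot x/x)^{\cdot}=-c^2x^2.$$

Put $\beta=\dot x/x+\kappa cy$ and $\omega=\dot F=\dot x/x-x^2\beta$. Then $\dot\beta=(\kappa-1)c^2x^2\ge0$, and

$$\mathcal R:=\omega^2-\dot\omega-1=x^4\big[\beta^2+(\kappa-1)c^2\big]>0. \tag{14}$$

The inequality is strict because $\beta=\pm1$ when $c=0$. The geodesic leaves $\gamma_2$ perpendicularly, so Eq. 3 gives $|x^2\beta|=|\dot f|\le K$ at its initial point. Since $\beta$ is nondecreasing and $|\dot x/x|\le1$,

$$\omega(r)\le1+Ke^{2r}. \tag{15}$$

Write $\gamma_1'(\sigma_0)=\alpha\dot\eta+\sqrt{1-\alpha^2}\,\mathbf n$, with $\mathbf n$ a unit normal to $\eta$. Let $j=\exp(F(\eta(r))-F\circ\eta)$. Deform $\eta$ through paths from $\gamma_2$ to $\gamma_1(\sigma)$ whose variation field has normal part $\sqrt{1-\alpha^2}\,j\,\mathbf n$. Their lengths satisfy $L(\sigma)\ge r(\sigma)$, with equality at $\sigma_0$.

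At $\sigma_0$, the first and second variation formulas give $L'=\alpha$ and

$$L''=(1-\alpha^2)\Big[\int_0^r(\dot j^2+j^2)-\omega(0)j(0)^2\Big]+\omega(r)-\alpha F_\sigma.$$

Since $\dot j=-\omega j$, we have $\dot j^2+j^2+(\omega j^2)^{\cdot}=-\mathcal Rj^2$. Therefore

$$L''+F_\sigma L'=\alpha^2\omega(r)-(1-\alpha^2)\int_0^r\mathcal Rj^2. \tag{16}$$

Define $g$ by $g(0)=0$, $g'(0)=1$ and $g''(r)=-(1+Ke^{2r})g'(r)$, so that $g$ is increasing. Eqs. 14–16 imply $\big(e^F(g\circ L)'\big)'\le0$ at $\sigma_0$.

Use the coordinate $\xi=\int e^{-F}d\sigma$ on $\gamma_1$. It ranges over all of $\mathbb R$, because $e^F$ is bounded and both ends of $\gamma_1$ have infinite hyperbolic length. At every point, the continuous function $g\circ r$ is touched from above by a smooth function with nonpositive second $\xi$-derivative there. It is therefore concave in $\xi$. Being positive on $\mathbb R$, it is constant.

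Thus $L$ has a local minimum at $\sigma_0$, so $\alpha=0$ and $L''\ge0$. This contradicts Eqs. 14 and 16. ∎

## Appendix D. Counting and ordering the curves

### D.1 Proof of Theorem 1

We follow the nodes of $u^\tau$ as $\tau$ increases.

**Small $\tau$.** The number of positive zeros of $H_\kappa$ is the number of positive odd integers below $\kappa$ (DLMF, §12.11(i)). Since $H_\kappa'=\kappa H_{\kappa-1}$, the function $H_\kappa$ has $N=\lceil\kappa\rceil-1$ positive nodes in total.

**Large $\tau$.** On $[0,\chi(\tau)]$, monotonicity of $E$ gives $|p|\le\tau$. So $|u|$ and $|xp|$ are at most $\tau\chi\le2\sqrt\kappa$, and $\theta'=k$ is bounded uniformly in $\tau$. As $\chi(\tau)\to0$ and $\theta(\chi)\to\pi/2$, we have $p>0$ throughout for large $\tau$. The only remaining node is $\chi(\tau)$.

**Intermediate $\tau$.** Nodes are simple and vary continuously, so they can enter or leave $[0,\chi(\tau)]$ only through $0$. By Lemma B2, none enters, and a node that reaches $0$ leaves immediately. If $H_\kappa$ has a node at $0$, the same monotonicity shows that this node is negative for small $\tau>0$.

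Hence $u^\tau$ has a node at $0$ for exactly $N-1$ parameters $\tau_N<\dots<\tau_2$. At $\tau_n$, it is the $n$th node from the right.

**Solutions on the line.** Eq. 4 is invariant under $x\mapsto-x$ and $u\mapsto-u$. Reflecting $u^{\tau_n}$ evenly for even $n$, and oddly for odd $n$, gives a solution $u_n$ on $\mathbb R$ with $n$ zeros. For $n=2$ we have $p>0$ on $(0,\infty)$, so Eq. 7 gives $k>0$ on $[0,\infty)$. Thus $u_2$ is strictly convex.

Conversely, let $u$ be any nonzero solution on $\mathbb R$. For $x\ge0$, write $u(x)=\pm u^\tau(x)$ and $u(-x)=\pm u^{\tau'}(x)$. These tails have the same $E(0)$, so $\tau=\tau'$ by Lemma B2. Then $u$ is even or odd, $0$ is a node, and $u=\pm u_n$ for some $n$.

Both axes satisfy Eq. 3, and Appendix C excludes any other curve. The total is $2+2(N-1)=2\lceil\kappa\rceil-2$. The finiteness conditions follow from Proposition 5 and $\mathbb Ef(\phi)=1/2$, whose proofs do not use this appendix. ∎

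### D.2 Proof of Theorem 2

For the tail $u^\tau$, define

$$\mathcal Z(\tau)=\int_0^\infty e^{-f}\sqrt m\,dx,\qquad a(\tau)=\int_0^{u(0)}e^{-\kappa y^2/2}dy,\qquad b(\tau)=\sin\theta(0).$$

By Eq. 2, the objective of $\Gamma_n^\pm$ is $\log\mathcal Z(\tau_n)$ plus a constant. The corresponding half-lengths of the major and minor axes are $\sqrt{\pi/2}$ and $\sqrt{\pi/(2\kappa)}$.

Truncate the integral at $R>\chi(0)$. The truncated integral is locally Lipschitz in $\tau$, with derivative $[e^{-f}v\sin\theta]_0^R$, where $v=\partial_\tau u$. By Lemma A2(4), the term at $R$ has absolute integral over $\tau$ at most $e^{-R^2/2}\sqrt{\pi/(2\kappa)}$. Letting $R\to\infty$ shows that $\mathcal Z$ is locally Lipschitz, with $\mathcal Z'=-ba'$ almost everywhere.

Now put

$$\Psi=\mathcal Z+\min\{ab,0\},$$

which equals $\mathcal Z$ at each $\tau_n$. For almost every $\tau$, the derivative of $(X_0,Y_0)$ exists, is nonzero, and satisfies Eq. 10. At $x=0$, Eq. 11 reads

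$$v=\frac WMu+Bp,\qquad h=\frac WMp-\kappa Bu,$$

with $W,M,B>0$. If $up>0$ at $0$, then $v$ has the sign of $p$, so $\Psi'=-ba'<0$. If $up<0$ at $0$, then $h$ has the sign opposite to $u$, so $\Psi'=ab'<0$. Since $up$ vanishes at $0$ for only finitely many $\tau$, the function $\Psi$ is strictly decreasing.

As $\tau\to0$, we have $u^\tau\to0$ in $C^1_{\rm loc}$. The part of $\mathcal Z$ beyond $R$ is uniformly small for large $R$, because $\sqrt m\le1+p$ there. Hence $\Psi\to\sqrt{\pi/2}$.

For large $\tau$, the tail is increasing, $a<0$, and $p\ge\tau$ beyond $\chi(\tau)$. For fixed $y_1>0$, it therefore reaches height $y_1$ at some $x\le\chi+y_1/\tau$. This gives

$$\Psi\ge e^{-(\chi+y_1/\tau)^2/2}\Big(|a|+\int_0^{y_1}e^{-\kappa y^2/2}dy\Big)-|a|.$$

Since $a$ is bounded, letting $\tau\to\infty$ and then $y_1\to\infty$ gives $\lim\Psi\ge\sqrt{\pi/(2\kappa)}$. We conclude that

$$\sqrt{\pi/2}>\mathcal Z(\tau_N)>\dots>\mathcal Z(\tau_2)>\sqrt{\pi/(2\kappa)}.\qquad∎$$

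## Appendix E. Proofs in arbitrary dimension

In this appendix, integrals over $\mathcal M$ carry the weight $e^{-f}$. Let $\zeta_R=\zeta(|x|/R)$, where $\zeta$ is a smooth nonincreasing cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. By properness, $\zeta_R$ has compact support on $\mathcal M$.

### E.1 Finite weighted volume

We argue as Ding and Xin (2013) do for self-shrinkers. Eq. 3 gives $\mathcal L|x|^2=2d-4f$, so

$$\int\zeta_R(2d-4f)=-\int\nabla\zeta_R\cdot\nabla|x|^2\ge0.$$

Since $4f-2d\ge1+f$ outside a compact set, $\int(1+f)<\infty$. The right-hand side is at most a constant times the weighted volume of $\{|x|\ge R\}$, so it tends to zero. Thus $f$ has mean $d/2$.

### E.2 Proof of Proposition 5

Let the curve be a graph over a unit eigenvector $e$ with eigenvalue $\lambda$. Use the prior quantile $t\in(0,1)$ as parameter, and put $P=\phi_t/|\phi_t|^2$. The EL equations read $P_t=-A\phi$, which gives Eq. 5.

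The function $P\cdot e$ never vanishes, and it solves $\psi_{tt}=-|\phi_t|^2\psi/\lambda$. The existence of a nonvanishing solution implies, by the usual ground-state substitution, that

$$\int_0^1|\phi_t|^2\psi^2\,dt\le\lambda\int_0^1\psi_t^2\,dt\qquad\text{for all }\psi\in H_0^1(0,1).$$

Take $\psi=q(z(t))$. Then $\psi_t=-z$ and $|\phi_t|\psi=|\phi'(z)|$, so $\mathbb E|\phi'|^2\le\lambda\le\lambda_1$.

Both $\phi$ and the PCA map $\sqrt{\lambda_1}\,zv_1$ have $\mathbb Ef=1/2$. By Jensen's inequality,

$$J[\phi]-J(\text{PCA})=\tfrac12\,\mathbb E\log\big(|\phi'|^2/\lambda_1\big)\le0.\qquad∎$$

### E.3 Proofs of Corollary 3 and Theorem 4(a)

Along a stationary curve, two coordinates $x_i,x_j$ from the same eigenspace solve the same linear second-order equation in arclength. Their Wronskian $e^{-f}(x_ix_j'-x_jx_i')$ is constant and vanishes at infinity, so they are linearly dependent. The curve's projection to each eigenspace therefore lies in a line. This proves Corollary 3.

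For Theorem 4(a), let $\gamma$ be the stationary embedding with image $\Gamma_2^+$ in the plane spanned by $v_1$ and $v_D$. Set

$$\phi(z)=\gamma(z_1)+\sum_{j=2}^d\sqrt{\lambda_j}\,z_jv_j.$$

The matrix $G$ is diagonal and $q$ is a product, so the EL equations separate and are satisfied. The image is a non-flat graph over the span of $v_1,\dots,v_d$. It inherits the finiteness conditions from $\gamma$. ∎

### E.4 Proof of Theorem 4(b)

We divide the second fundamental form by a positive solution of a Jacobi-type equation, following Huisken (1990) and Colding and Minicozzi (2012). Let $a_-=1/\lambda_1$ and $a_+=1/\lambda_D$, so that $a_+\le2a_-$.

For a curve, let $\nu$ be the unit tangent, $S=\nu'$ the curvature vector, and $\epsilon=-1$. For a hypersurface, let $\nu$ be the unit normal, $S=d\nu$ the shape operator, and $\epsilon=1$. When $D=2$, either description can be used. Put $\mathcal V=|S|^2+\epsilon\,\nu^TA\nu$.

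**Identities for a curve.** Eq. 3 reads $S=-Ax+f'\nu$, and $f''=-\mathcal V$. Differentiating, and using the normal connection on $S$, gives

$$(\mathcal L+\mathcal V)\nu=-A\nu,\qquad\nabla S=f'S-(A\nu)^\perp,\qquad(\mathcal L+\mathcal V)S=(\nu^TA\nu)S-(AS)^\perp.$$

**Identities for a hypersurface.** Eq. 3 reads $\operatorname{tr}S=\nu\cdot Ax$. Let $\bar A$ be the tangential block of $A$. Differentiating twice and using the Codazzi equations gives

$$\nabla^2\operatorname{tr}S=\nabla_{\nabla f}S+\bar AS+S\bar A-(\nu^TA\nu)S-(\operatorname{tr}S)S^2.$$

Combine this with the standard identity $\Delta\nu=\nabla\operatorname{tr}S-|S|^2\nu$ and with Simons' identity

$$\Delta S=\nabla^2\operatorname{tr}S+(\operatorname{tr}S)S^2-|S|^2S.$$

The result is

$$(\mathcal L+\mathcal V)\nu=A\nu,\qquad(\mathcal L+\mathcal V)S=\bar AS+S\bar A.$$

**An integral estimate.** Because $\mathcal M$ is a principal graph, there is an eigenvector $e$, with $Ae=ae$, such that $\psi=\nu\cdot e>0$. In both cases, $(\mathcal L+\mathcal V-\epsilon a)\psi=0$ and

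$$Q:=\big\langle(\mathcal L+\mathcal V-\epsilon a)S,S\big\rangle\ge(2a_--a_+)|S|^2\ge0. \tag{17}$$

Positivity of $\psi$ gives $\int(\mathcal V-\epsilon a)\zeta_R^2\le\int|\nabla\zeta_R|^2$. Since $Z<\infty$, it follows that $\int|S|^2<\infty$.

The quotient $\Xi=S/\psi$ satisfies

$$e^f\operatorname{div}(e^{-f}\psi^2\nabla\Xi)=\psi\,(\mathcal L+\mathcal V-\epsilon a)S.$$

Pairing with $\zeta_R^2\,\Xi$ and integrating by parts yields

$$\tfrac12\int\zeta_R^2\psi^2|\nabla\Xi|^2+\int\zeta_R^2Q\le2\int|\nabla\zeta_R|^2|S|^2\longrightarrow0.$$

Thus $\Xi$ is parallel and $Q=0$.

**The equality case.** Suppose $S\not\equiv0$. Then $S$ vanishes nowhere, $a_+=2a_-$, and equality holds throughout Eq. 17.

For a curve, equality requires $\nu^TA\nu=a_-$ and $S^TAS=a_+|S|^2$. The first condition keeps $\nu$, and hence $S=\nu'$, in the $a_-$-eigenspace. This contradicts the second.

For a hypersurface, equality requires $a=2a_-$ and that the range of $S$ lie in the $a_-$-eigenspace. That range is then orthogonal to $e$, so $\psi$ is constant and $S$ is parallel. Follow a geodesic of $\mathcal M$ whose unit tangent $T$ is an eigenvector of $S$ with eigenvalue $\mu\ne0$. It satisfies $\nu'=\mu T$ and $T'=-\mu\nu$, so $\nu$ traverses a great circle. This contradicts $\nu\cdot e>0$.

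Hence $S\equiv0$, and $\mathcal M$ is affine. By Eq. 3, $Ax$ is tangent to $\mathcal M$ at every point, so $\mathcal M$ is an $A$-invariant linear subspace. ∎
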